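\documentclass[10pt,a4paper]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\com}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Lin}{\mathcal{L}_{in}}
\newcommand{\Lout}{\mathcal{L}_{out}}
\newcommand{\Ar}{\mathcal{A}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{propo}{\textbf{Proposition}}
\newenvironment{pf}{\par\noindent\textit{Proof}: }{\hfill$\square$\par\medskip}

\begin{document}

\title{Consensus on the average in directed networks with link-dependent constant time-delays: an asymptotically optimal bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the continuous time consensus on the average protocol of Zareh, Seatzu and Franceschelli on a strongly connected directed graph with $n$ nodes and unit weights. Each link may have its own constant delays, which act on the terms of both of its end nodes. We prove that if all delays are at most $\tau<\kappa/n$, where $\kappa=1.4909\ldots$ is an explicit constant, then the agents converge to the average for all sufficiently small values of the tuning parameter. The constant is optimal: with any larger constant and $n$ large, every value of the tuning parameter fails for some graph and some delays. On the densest graphs the bound is almost three times the known bound in terms of the maximum degree. The proof rests on an asymptotically sharp localization of the eigenvalues of Laplacian matrices with complex weights.
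\end{abstract}

\section{Introduction}

A network of agents reaches consensus on the average when local interactions drive every state to the mean of the initial states. Delays in these interactions can destabilize the network. Since the designer seldom knows the topology or the individual delays, a useful stability condition should involve only coarse data, such as the number of agents $n$, the maximum degree $\bar\delta$ and an upper bound $\tau$ on the delays.

In \cite{OM} it is shown that the standard protocol on a connected undirected graph tolerates a common delay if and only if it is smaller than $\pi/(2\lambda_{\max})$, where $\lambda_{\max}$ is the largest Laplacian eigenvalue. In \cite{BF} the same margin is obtained for symmetric link-dependent constant delays. The worst case over undirected graphs with $n$ nodes is therefore $\pi/(2n)$.

In \cite{FGS,CI} the average is computed on unbalanced directed graphs, in discrete time, with the help of a storage (or surplus) variable. In \cite{HC,MC} discrete time algorithms are given that withstand bounded transmission delays. There an agent uses its own state without delay, which is a different model from the one studied here.

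In \cite{ZSF} Zareh, Seatzu and Franceschelli introduce a continuous time protocol with storage variables in which all terms have one common delay. Their main theorem guarantees consensus on the average, for a small tuning parameter, when
\begin{equation}\label{old}
\tau<\frac{1}{2\bar\delta}\arctan\frac{|\Re\lambda_3|}{\bar\delta},
\end{equation}
where $|\Re\lambda_3|$ is the smallest real part of a non-null eigenvalue of the in- and out-Laplacians. They leave heterogeneous delays as an open question.

In \cite{TL,MK} conditions of the form $\tau<1/(2\bar\delta)$ are obtained for related protocols, with agent-dependent input delays and with a common delay on balanced digraphs, respectively. To our knowledge this is the best published bound for directed graphs that uses only $n$ and $\bar\delta$. On dense graphs it is about one third of the undirected value.

In \cite{AC} the eigenvalues of directed Laplacians with real weights in $[0,1]$ are localized in terms of $n$, and circulant graphs are conjectured to be extremal. In \cite{Ch} this conjecture is disproved for every $n\geq5$. Results on real weights apply to a common delay, which factors out of the Laplacian. With unequal delays no such factorization exists, and the weights range over a two-dimensional subset of $\com$.

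This paper makes three contributions.
\begin{itemize}
\item We bound the eigenvalues of Laplacian matrices with weights in an arbitrary compact set $C\subset\com$ containing $0$. The bound is asymptotically attained by circulant matrices (Theorem~\ref{th:spec}).
\item We prove that the protocol of \cite{ZSF}, on any strongly connected graph and for a small tuning parameter, reaches the average for all link-dependent constant delays bounded by
\begin{equation}\label{new}
\tau<\hat\tau=\frac1n\max\left\{\kappa,\ \frac{1}{\sin\min\{2\bar\delta/n,1\}}\right\}
\end{equation}
(Theorem~\ref{th:main}). Here
\begin{equation}\label{kappa}
\kappa=\pi\min_{0\le\gamma\le\pi/2}\frac{\arg\Lambda(\gamma)}{|\Lambda(\gamma)|}=1.4909\ldots,
\qquad \Lambda(\gamma)=2e^{\ii\gamma}-1+\frac{\ii\pi}{2}.
\end{equation}
\item We prove that $\kappa$ cannot be replaced by a larger constant, however the tuning parameter is chosen as a function of $n$ (Theorem~\ref{th:sharp}).
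\end{itemize}

It always holds that $\hat\tau>1/(2\bar\delta)$. In turn $1/(2\bar\delta)$ exceeds the bound \eqref{old} for $n\ge3$, because the trace gives $|\Re\lambda_3|\le n\bar\delta/(n-1)$ and $\arctan(3/2)<1$.

Section~\ref{sec:pre} fixes the notation for graphs and convex sets. Section~\ref{sec:prot} describes the protocol, and Section~\ref{sec:conv} contains the results and their proofs. Section~\ref{sec:ex} compares the bounds on examples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without loops on $\mathcal V=\{1,\dots,n\}$, $n\ge2$. We set $a_{ij}=1$ if $(i,j)\in\mathcal E$, meaning that $i$ receives from $j$, and $a_{ij}=0$ otherwise. The Laplacians $\Lin$ and $\Lout$ have off-diagonal entries $-a_{ij}$, and respectively zero row sums and zero column sums. The largest in- or out-degree is $\bar\delta$. If $\mathcal G$ is strongly connected, the matrix-tree theorem gives $\adj\Lin=\mathbf 1\alpha^T$ and $\adj\Lout=\alpha'\mathbf 1^T$ with positive vectors $\alpha,\alpha'$.

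We identify the plane with $\com$ and write $t_\pm=\max\{\pm t,0\}$. The following facts on a compact convex set $K\subset\com$ are standard \cite{Sch}. An angle $\theta$ is a \emph{normal} at $y\in K$ if $y$ maximizes $\Re(ye^{-\ii\theta})$ over $K$. For all but countably many $\theta$ this point is unique, and hence extreme. For the other $\theta$ the maximizers form a segment, whose end points are one-sided limits of unique maximizers.

Suppose that $K$ has interior points, perimeter $P$ and area $\Ar$. All but countably many points of $\partial K$ have a unique normal. The pairs $(y,\theta)$ with $\theta$ normal at $y$ form a closed Lipschitz curve, along which $dy=\ii e^{\ii\theta}dl$, where $l$ is arc length. Integrals along this curve are denoted by $\oint$. Given any $w\in\com$, write $y-w=(h+\ii b)e^{\ii\theta}$. Then $h=h(\theta)$ is the support function of $K-w$, and
\begin{equation}\label{frenet}
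dh=b\,d\theta,\qquad db=dl-h\,d\theta .
\end{equation}
Hence $b=h'$ for almost every $\theta$, and $\oint b\,d\theta=\oint b\,dl=0$. Moreover $P=\int h\,d\theta$ and $2\Ar=\oint h\,dl=\int(h^2-h'^2)\,d\theta$. For the signed measure $d\nu=d\theta-\frac12dl$ this gives
\begin{equation}\label{linear}
\oint h\,d\nu=P-\Ar,\qquad \oint b\,d\nu=0 .
\end{equation}

A function $k:\com\to\rea$ is \emph{sublinear} if it is convex and positively homogeneous. For such a function we define
$$\Gamma(k)=\frac1{2\pi}\int_0^{2\pi}k(e^{\ii\theta}-1)\,d\theta .$$

\section{Consensus on the average protocol}\label{sec:prot}

Agent $i$ has a state $x_i$ and a storage variable $z_i$, which evolve according to
\begin{equation}\label{prot}
\left\{\begin{aligned}
\dot x_i(t)&=-\sum_j a_{ij}\big(x_i(t-\tau_{ij})-x_j(t-\tau_{ij})\big)+\varepsilon z_i(t-\tau''_i),\\
\dot z_i(t)&=-\dot x_i(t)+\sum_j a_{ij}z_j(t-\tau'_{ij})-\sum_j a_{ji}z_i(t-\tau'_{ji}).
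\end{aligned}\right.
\end{equation}
Here $\varepsilon>0$ is the tuning parameter, and $\tau_{ij},\tau'_{ij},\tau''_i\in[0,\tau]$ are arbitrary constants. No symmetry of the delays is assumed. The initial functions are continuous on $[-\tau,0]$. When all delays equal $\tau$, system \eqref{prot} is the system of \cite{ZSF}.

As in \cite{ZSF}, a relative measurement is delayed as a whole, and the storage sent over a link is debited and credited with the same delay. Therefore
\begin{equation}\label{conserved}
\mathbf 1^Tx(t)+\mathbf 1^Tz(t)=\mathbf 1^Tx(0)+\mathbf 1^Tz(0),\qquad t\ge0 .
\end{equation}

Let $\Lin(s)$ have off-diagonal entries $-a_{ij}e^{-s\tau_{ij}}$ and zero row sums. Let $\Lout(s)$ have off-diagonal entries $-a_{ij}e^{-s\tau'_{ij}}$ and zero column sums, and let $S(s)=\operatorname{diag}(e^{-s\tau''_i})$. The characteristic function of \eqref{prot} is
\begin{equation}\label{char}
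\chi(s)=\det\begin{bmatrix}sI+\Lin(s)&-\varepsilon S(s)\\ sI&sI+\Lout(s)\end{bmatrix}
=\det\big(N(s)+\varepsilon sS(s)\big),
\end{equation}
where $N(s)=(sI+\Lin(s))(sI+\Lout(s))$. The second equality holds because the two lower blocks commute.

\section{Convergence properties}\label{sec:conv}

We begin with an inequality for convex curves, which is an equality for the unit circle. The counting argument in Step 3 is a form of the classical integral-geometric proof of Bonnesen's inequality \cite{San}.

\begin{propo}\label{pr:geo}
Let $K$ be a compact convex set with inradius $1$, let $w\in\partial K$, and let $k$ be sublinear. Then $P-\Ar\ge\pi$ and
\begin{equation}\label{geo}
\oint k\big((w-y)e^{-\ii\theta}\big)\,d\nu\le\Gamma(k)\,(P-\Ar).
\end{equation}
\end{propo}

\begin{pf}
Rotate $K$ so that $0$ is a normal at $w$. Then $h\ge0$, $h(0)=h(2\pi)=0$, and $h(\pi)\ge2$, since $h(\pi)$ is a width of $K$.

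\emph{Step 1: reduction.} Both sides of \eqref{geo} are linear in $k$ and continuous under locally uniform convergence. They involve $k$ only on the half-plane of the points $-(h+\ii b)$ with $h\geq0$. We may thus assume that $k$ is piecewise linear. On that half-plane $k$ is then a linear function plus a finite positive combination of functions $p_+$, where
$$p=-(h\cos\psi+b\sin\psi),\qquad 0<|\psi|\le\pi/2 .$$
For linear $k$, \eqref{geo} is an equality by \eqref{linear}. Reflecting $K$ changes the sign of $b$, so we may take $\psi>0$. Direct integration gives $\Gamma(p_+)=H/\pi$ with $H=\sin\psi-\psi\cos\psi$. Setting $\Delta=P-\Ar-\pi$, it remains to prove that
\begin{equation}\label{goal}
\Delta\ge0,\qquad \oint p_+\,d\nu\le H\,(1+\Delta/\pi).
\end{equation}

\emph{Step 2: a pointwise bound.} By \eqref{frenet},
$$dl=\frac{h+p\cos\psi}{\sin^2\psi}\,d\theta-\frac{dp}{\sin\psi}.$$
Since $\oint p_+dp=0$, it follows that
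\begin{equation}\label{G}
\oint p_+\,d\nu=\int_0^{2\pi}p_+\Big(1-\frac{h+p\cos\psi}{2\sin^2\psi}\Big)d\theta .
\end{equation}
For $h=2\sin^2\beta$ with $0\le\beta\le\psi$ define $g(h)=\sin^2(\psi-\beta)/\sin\psi$, and let $g(h)=0$ for $h\ge2\sin^2\psi$. We claim that the integrand of \eqref{G} is at most $g(h)\,b_-$. This is clear if $p\le0$ or $h\ge2\sin^2\psi$. Otherwise $b_-=(p+h\cos\psi)/\sin\psi$, and the identity
$$\sin^2\psi=\sin^2\beta+\sin^2(\psi-\beta)+2\sin\beta\sin(\psi-\beta)\cos\psi$$
gives
$$g(h)\,b_--p\Big(1-\frac{h+p\cos\psi}{2\sin^2\psi}\Big)
=\frac{\cos\psi}{2\sin^2\psi}\big(p-2\sin\beta\sin(\psi-\beta)\big)^2\ge0 .$$
The function $g$ vanishes on $[2,\infty)$, and
$$\int_0^2g\,dh=\frac1{\sin\psi}\int_0^\psi2\sin^2(\psi-\beta)\sin2\beta\,d\beta=H .$$
Hence $\int_\pi^{2\pi}g(h)h'\,d\theta=-H$, and
\begin{equation}\label{I12}
\oint p_+\,d\nu\le H+I_1+I_2,\qquad
I_1=\int_0^\pi g(h)(h')_-\,d\theta,\quad I_2=\int_\pi^{2\pi}g(h)(h')_+\,d\theta .
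\end{equation}
On $[0,2\sin^2\psi]$ the function $g$ is an affine function minus $\cos\psi\sqrt{h(2-h)}$. It is nonnegative and vanishes at the right end point, so it is convex on $[0,\infty)$. Convexity gives $2h\,g(h)\le\int_0^{2h}g\le H$, and $g(h)\le(2-h)g(1)$ on $[1,2]$. Thus
\begin{equation}\label{gb}
g(h)\le\frac H{2h}\quad(h>0),\qquad g(h)\le\frac{H(2-h)}2\quad(1\le h\le2).
\end{equation}

\emph{Step 3: counting zeros.} For $v\in\com$ let $f_v(\theta)=h(\theta)-1+\Re(ve^{-\ii\theta})$. This function is not everywhere positive, since otherwise $K$ would contain a disc of radius larger than $1$ centered at $w-v$. Also $f_v(0)+f_v(\pi)\ge0$. Hence $f_v$ has a zero.

Now $f_v(\theta)=0$ if and only if $v=(1-h(\theta)+\ii t)e^{\ii\theta}$ for some real $t$, and then $f_v'(\theta)=h'(\theta)+t$. The map $(\theta,t)\mapsto v$ is locally Lipschitz, with Jacobian $|h'+t|$. We apply the area formula \cite{EG}: the integral of the Jacobian over a set equals the integral, with respect to $v$, of the number of preimages of $v$ in that set. It shows that for almost every $v$ the zeros of $f_v$ are simple and finite in number. Their number is then $2Z(v)$, with $Z(v)\ge1$ an integer. For large $R$ and $q=\sqrt{R^2-(1-h)^2}$,
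$$\int_{|v|<R}2Z\,dv=\int_0^{2\pi}\!\!\int_{-q}^q|h'+t|\,dt\,d\theta
=\int_0^{2\pi}(q^2+h'^2)\,d\theta=2\pi R^2+2\Delta .$$
Thus $\Delta=\int(Z-1)\,dv\ge0$.

Let $Z_1(v)$ count the zeros in $(0,\pi)$ with $f_v'<0$, and let $Z_2(v)$ count those in $(\pi,2\pi)$ with $f_v'>0$. If $\Re v<1$, then $f_v(0)<0<f_v(\pi)$, so $Z-1=Z_1+Z_2$. Therefore
\begin{equation}\label{Z12}
\Delta\ge\int_{\Re v<1}Z_1\,dv+\int_{\Re v<1}Z_2\,dv .
\end{equation}
For $\theta\in(0,\pi)$ the condition $\Re v<1$ reads $t>-\sigma$, where $\sigma=(1-(1-h)\cos\theta)/\sin\theta$. The area formula gives
\begin{equation}\label{Z1}
\int_{\Re v<1}Z_1\,dv=\frac12\int_0^\pi(\sigma-h')_+^2\,d\theta .
\end{equation}

\emph{Step 4: conclusion.} Take $\theta\in(0,\pi)$ with $r=-h'(\theta)>0$ and $h\le2$. Only such angles contribute to $I_1$. Since $0$ is a normal at $w$, we have $h\cos\theta+r\sin\theta=\Re(y-w)\le0$. Hence $h>0$, $\cos\theta<0$ and $|\cot\theta|\ge r/h$.

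If $h\le1$, then $\sigma+r\ge1+(1-h)r/h+r=1+r/h$, so $(\sigma+r)^2\ge4r/h$. If $1\le h\le2$, then $\sigma\ge2-h$, so $(\sigma+r)^2\ge4(2-h)r$. In both cases \eqref{gb} yields $(\sigma+r)_+^2\ge8g(h)r/H$.

Thus the integral \eqref{Z1} is at least $4I_1/H$. By reflection, the integral of $Z_2$ in \eqref{Z12} is at least $4I_2/H$. Hence $I_1+I_2\le H\Delta/4\le H\Delta/\pi$, and \eqref{I12} gives \eqref{goal}.
\end{pf}

We can now localize the spectrum. As in the work of Dmitriev and Dynkin \cite{DD}, we start from the convex hull of the entries of an eigenvector. We then enlarge this set as far as possible, in the manner of Perron's method.

\begin{theorem}\label{th:spec}
Let $C\subset\com$ be compact with $0\in C$, and let $c_{ij}\in C$. Suppose that $\mu\in\com$ and $v\in\com^n\setminus\{0\}$ satisfy $\mu v_i=\sum_jc_{ij}(v_j-v_i)$ for all $i$. Then for every $\psi\in\rea$
\begin{equation}\label{spec}
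\Re(e^{-\ii\psi}\mu)\le\frac n{2\pi}\int_0^{2\pi}\max_{c\in C}\Re\big(e^{-\ii\psi}c\,(e^{\ii\theta}-1)\big)\,d\theta .
\end{equation}
\end{theorem}

\begin{pf}
After rotating $C$ and $\mu$ we may take $\psi=0$. Suppose that \eqref{spec} fails. For small $\eta>0$ the sublinear function $k(\zeta)=\max_{c\in C}\Re(c\zeta)+\eta|\zeta|$ satisfies
\begin{equation}\label{contra}
\Re\mu>n\Gamma(k)\ge nk(-1)>0 .
\end{equation}
The middle inequality is Jensen's, and $k(\zeta)>0$ for $\zeta\ne0$ because $0\in C$. For a finite positive measure $m$ of compact support put
$$\Phi(y,\theta)=\Re(\mu ye^{-\ii\theta}),\qquad
E_m(y,\theta)=\int k\big((w-y)e^{-\ii\theta}\big)\,dm(w).$$
Call $(K,m)$ \emph{admissible} if $K\ne\{0\}$ is nonempty, compact and convex, $m$ is supported in $K$ and has mass at most $n$, and $\Phi(y,\theta)\le E_m(y,\theta)$ whenever $y$ is an extreme point of $K$ with normal $\theta$. The convex hull of the $v_j$, with a unit mass at each $v_j$, is admissible.

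\emph{Step 1: an extremal pair.} Admissibility is preserved by dilations. It is also preserved by Hausdorff limits of $K$ together with weak limits of $m$, provided the limit set is not $\{0\}$. Indeed, the inequality passes to the limit for every $\theta$ with a unique maximizer in the limit set, and it extends to the other $\theta$ by one-sided limits. Normalizing $\max_K|y|=1$ and using Blaschke's selection theorem, we find an admissible pair $(K_0,m)$ of least mass. We fix this $m$.

Let $(K,m)$ be admissible, and let $Re^{\ii\theta}$ be a point of $K$ of largest modulus $R$. It is extreme with normal $\theta$, so subadditivity of $k$ gives
$$0<R\,\big(\Re\mu-nk(-1)\big)\le\max_{|\zeta|=1}k(\zeta)\int|w|\,dm(w).$$
Hence $m\ne0$ and these sets $K$ are uniformly bounded. Among those that contain $K_0$ we choose one, $K$, of largest perimeter $\int h\,d\theta$.

\emph{Step 2: the reverse inequality.} Let $\theta_0$ be a normal at $y\in K$, and suppose that no other normal at $y$ lies within an angle $\pi/2$ of $\theta_0$. We claim that
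\begin{equation}\label{rev}
E_m(y,\theta_0)\le\Phi(y,\theta_0).
\end{equation}
Suppose not. For $t>0$ let $y_t=y+te^{\ii\theta_0}$, and let $K_t$ be the convex hull of $K\cup\{y_t\}$. Every extreme point of $K_t$ other than $y_t$ is extreme in $K$, and it has no new normals. Every normal of $K_t$ at $y_t$ is within $\pi/2$ of $\theta_0$, and every limit of such normals as $t\to0$ is a normal of $K$ at $y$. So these normals tend to $\theta_0$. By continuity $(K_t,m)$ is admissible for small $t$, which contradicts the choice of $K$.

The set $K$ is not a point $y$, since then $E_m(y,\cdot)=0<\Phi(y,\arg y)$. Suppose it is a segment. Choose $y$ in its relative interior such that $m$ is not concentrated at $y$. For the two opposite normals at $y$ we have $E_m>0$, while the two values of $\Phi$ add up to zero. This contradicts \eqref{rev}. Hence $K$ has interior points, and after a dilation its inradius is $1$.

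\emph{Step 3: $m$ is supported on $\partial K$.} Otherwise some compact subset of the interior has positive mass. Spread the mass at each point of this subset uniformly over a circle of fixed small radius around that point, and call the new measure $m'$. By Jensen's inequality this does not decrease the integral of a convex function, and it strictly increases the integral of $|w-y|$. So $E_{m'}>E_m$ on the compact set $\partial K\times[0,2\pi]$. Then $(K,tm')$ is admissible for some $t<1$, which contradicts the minimality of the mass.

\emph{Step 4: conclusion.} By admissibility, $\Phi\le E_m$ holds $d\theta$-almost everywhere. By \eqref{rev}, $\Phi\ge E_m$ holds $dl$-almost everywhere. Using \eqref{linear} with $w=0$, and then Proposition~\ref{pr:geo}, we obtain
$$(P-\Ar)\,\Re\mu=\oint\Phi\,d\nu\le\oint E_m\,d\nu\le n\Gamma(k)(P-\Ar).$$
Since $P-\Ar>0$, this contradicts \eqref{contra}.
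\end{pf}

For $v_j=e^{2\pi\ii j/n}$ and suitable circulant weights, the left side of \eqref{spec} is a Riemann sum of the right side. The bound is therefore asymptotically sharp for every $C$ and $\psi$.

Before applying it we record some properties of $\Lambda$ in \eqref{kappa}. Let $U=\arg\Lambda(\gamma)$ and $B=2-\cos\gamma+\frac\pi2\sin\gamma\ge1$. Since $e^{-\ii\gamma}\Lambda=B+\ii(\sin\gamma+\frac\pi2\cos\gamma)$,
\begin{equation}\label{Lam}
0<U-\gamma<\pi/2,\qquad |\Lambda|\cos(U-\gamma)=B .
\end{equation}
Differentiation gives $|\Lambda|'=2\sin(U-\gamma)>0$ and
$$U'=\frac{2B}{|\Lambda|^2}=\frac{2B}{4B-3+\pi^2/4}\in(0,0.6).$$
In particular $U\ge\arctan(\pi/2)>1$. The derivative of $U/|\Lambda|$ has the sign of $\gamma-U+\arctan(1/U)$, and this function is increasing because its derivative exceeds $1-0.6\cdot\frac32$. It changes sign between $\gamma=0.90$ and $\gamma=0.92$. Hence the minimizer $\gamma_*$ in \eqref{kappa} is the unique root of $U\tan(U-\gamma)=1$, and
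\begin{equation}\label{values}
\gamma_*\approx0.911,\quad u_*=U(\gamma_*)\approx1.499,\quad
\omega_*=\frac{|\Lambda(\gamma_*)|}\pi\approx1.005,\quad \kappa=\frac{u_*}{\omega_*}\approx1.4909<\frac\pi2 .
\end{equation}

\begin{propo}\label{pr:roots}
If $\tau<\hat\tau$, with $\hat\tau$ as in \eqref{new}, then $sI+\Lin(s)$ and $sI+\Lout(s)$ are nonsingular for all $s\ne0$ with $\Re s\ge0$.
\end{propo}

\begin{pf}
The transpose of $\Lout(s)$ is a matrix of the form $\Lin(s)$ for the reversed graph, so it suffices to treat $\Lin(s)$. Suppose that $sv_i=\sum_jc_{ij}(v_j-v_i)$ with $c_{ij}=a_{ij}e^{-s\tau_{ij}}$ and $v\ne0$. By conjugation we may assume $\omega=\Im s\ge0$. Put $u=\omega\tau$. All $c_{ij}$ lie in the sector
$$C=\{re^{-\ii t}:\ 0\le r\le1,\ 0\le t\le u\}.$$
We show that $\tau\ge\hat\tau$.

At an index maximizing $|v_i|$ we have $|s+\sum_jc_{ij}|\le d$, where $d=\sum_j|c_{ij}|\le\bar\delta$. This excludes real $s>0$, so $\omega>0$. It also gives $\omega\le2\bar\delta$. If $u\le\pi/2$, the real part of $s+\sum_jc_{ij}$ is at least $d\cos u$, so its imaginary part is at most $d\sin u$. Since $\Im\sum_jc_{ij}\ge-d\sin u$ in that case, in all cases
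\begin{equation}\label{gersh}
0<\omega\le2\bar\delta\sin\min\{u,\pi/2\}.
\end{equation}
In particular $u>0$.

Now apply Theorem~\ref{th:spec} with $0<\psi\le\pi/2$ and $\theta=2\varphi$. For $c=e^{-\ii t}$,
$$\Re\big(e^{-\ii\psi}c\,(e^{2\ii\varphi}-1)\big)=2\sin\varphi\,\sin(\psi+t-\varphi).$$
For $a\ge-\pi$ we have $(\sin a)_+\le\sin\min\{a_+,\pi/2\}$, and the right side is nondecreasing in $a$. Since $\Re(e^{-\ii\psi}s)\ge\omega\sin\psi$ and $\omega=u/\tau$, we get
\begin{equation}\label{key}
n\tau\ge\frac{\pi u\sin\psi}{J(\psi+u)},\qquad
J(\Psi)=\int_0^\pi2\sin\varphi\,\sin\min\{(\Psi-\varphi)_+,\pi/2\}\,d\varphi .
\end{equation}
Clearly $J\le4$. Integration gives $J(\pi/2+\gamma)=B(\gamma)$ for $0\le\gamma\le\pi/2$. For $\Psi\le\pi/2$ it gives $J(\Psi)=\int_0^\Psi t\sin t\,dt$. In this range $2J\le\Psi J'$, so $J/\Psi^2$ is nondecreasing, and
\begin{equation}\label{Jsmall}
J(\Psi)\le4\Psi^2/\pi^2,\qquad J(\Psi)\le\Psi^3/3 .
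\end{equation}
Let $u_1=U(\pi/2)\in(\pi/2,2)$. We distinguish four cases.
\begin{itemize}
\item If $u\le\pi/3$, take $\psi=u/2$. Then $\sin\psi\ge3u/(2\pi)$, and \eqref{key} and \eqref{Jsmall} give
\begin{equation}\label{smallu}
n\tau\ge\pi^2/6>\kappa,\qquad n\tau\ge4/(3u).
\end{equation}
\item If $\pi/3\le u\le u_1$, then $u=U(\gamma)$ for some $\gamma$, because $U(0)<\pi/3$. Take $\psi=\pi/2+\gamma-u$. By \eqref{Lam}, $n\tau\ge\pi u/|\Lambda(\gamma)|\ge\kappa$.
\item If $u_1\le u\le2$, take $\psi=\pi-u$. The function $u\sin u$ increases on $[0,2]$, and $J(\pi)=|\Lambda(\pi/2)|\sin u_1$. Hence $n\tau\ge\pi u_1/|\Lambda(\pi/2)|\ge\kappa$.
\item If $u\ge2$, take $\psi=\pi/2$. Then $n\tau\ge\pi u/4\ge\pi/2>\kappa$.
\end{itemize}
Thus $n\tau\ge\kappa$. Since $\kappa>1/\sin1$, this settles the case $2\bar\delta>n$.

Finally let $u_0=2\bar\delta/n\le1$. If $u\le u_0$, then \eqref{smallu} gives $n\tau\ge4/(3u_0)\ge1/\sin u_0$. If $u\ge u_0$, then \eqref{gersh} gives $\tau=u/\omega\ge u_0/(2\bar\delta\sin u_0)=1/(n\sin u_0)$.
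\end{pf}

The main result now follows by treating $\varepsilon$ as a perturbation of a double root at the origin, an idea taken from \cite{CI,ZSF}.

\begin{theorem}\label{th:main}
Let $\mathcal G$ be strongly connected and let $\tau<\hat\tau$, with $\hat\tau$ as in \eqref{new}. In particular, any $\tau<\kappa/n$ is allowed. There exists $\tilde\varepsilon>0$, depending only on $n$ and $\tau$, such that for all $\varepsilon\in(0,\tilde\varepsilon]$ and all constant delays in $[0,\tau]$, every solution of \eqref{prot} with $z(0)=0$ satisfies
$$\lim_{t\to\infty}x(t)=\frac{\mathbf 1^Tx(0)}n\,\mathbf 1,\qquad\lim_{t\to\infty}z(t)=0 .$$
The convergence is exponential.
\end{theorem}

\begin{pf}
Since $\Lin(s)\mathbf 1=0$ for all $s$, Jacobi's formula gives
$$\frac d{ds}\det(sI+\Lin(s))\Big|_{s=0}=\alpha^T(I+\Lin'(0))\mathbf 1=\alpha^T\mathbf 1>0 .$$
The same argument applies to $\Lout(s)$. So $\det N(s)$ has a zero of order exactly two at the origin, with positive leading coefficient. By \eqref{char}, $\chi(0)=0$ and
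\begin{equation}\label{chi0}
\chi'(0)=\varepsilon\tr\adj N(0)=\varepsilon\tr(\adj\Lout\,\adj\Lin)>0 .
\end{equation}

We claim that the entire function $\chi(s)/s$ has no zero with $\Re s\ge0$ if $\varepsilon$ is small, uniformly over the graphs and delays in the statement. Otherwise there is a sequence of counterexamples $\chi_k$ with $\varepsilon_k\to0$. There are finitely many graphs on $n$ nodes, so we may assume that the graph is fixed and that the delays converge. Then $f_k(s)=\chi_k(s)/s$ converges locally uniformly to $f(s)=\det N(s)/s$, formed with the limit delays.

By Proposition~\ref{pr:roots}, the only zero of $f$ with $\Re s\ge0$ is $s=0$, and $f'(0)>0$. Choose $r>0$ such that $f$ has no other zero in $|s|\le r$, so that $f(-r)<0$. The zeros of the $\chi_k$ with $\Re s\ge0$ are uniformly bounded, because $\Lin(s)$, $\Lout(s)$ and $S(s)$ are bounded there. By Hurwitz's theorem, for large $k$ the function $f_k$ has exactly one zero in $|s|\le r$, and none with $\Re s\ge0$ outside this disc. Since $f_k(-r)<0$ and $f_k(0)>0$ by \eqref{chi0}, that zero is real and negative. This contradiction proves the claim.

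Thus all characteristic roots have negative real part, except for a simple root at $0$. By the spectral decomposition of linear retarded equations \cite[Ch.~7]{HV}, every solution converges exponentially to a constant solution, and the constant solutions form a line. This line is spanned by $(x,z)=(\mathbf 1,0)$, and \eqref{conserved} identifies the limit.
\end{pf}

It remains to show that $\kappa$ is optimal. We use the circulant graphs of \cite{AC}, with delays that depend on the length of the link.

\begin{theorem}\label{th:sharp}
For every $\kappa'>\kappa$ there exists $n_0$ with the following property. For every $n\ge n_0$ and every $\varepsilon>0$ there are a strongly connected graph on $n$ nodes, constant delays in $[0,\kappa'/n]$, and constant initial functions with $z=0$, for which the solution of \eqref{prot} is unbounded.
\end{theorem}

\begin{pf}
Let node $i$ receive from $i+1,\dots,i+M$ modulo $n$, where $1\le M<n$. Let $\tau_{i,i+k}=\tau'_{i,i+k}=t_k$ and $\tau''_i=t_0$. Put $\varphi_k=\pi k/n$ and
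$$\ell(s)=\sum_{k=1}^M(1-e^{2\ii\varphi_k})e^{-st_k},\qquad D(s)=(s+\ell(s))^2+\varepsilon se^{-st_0}.$$
Take the initial functions $x=v$ and $z=0$, where $v_j=e^{2\pi\ii j/n}$. Then $x(t)-v$ and $z(t)$ are multiples of $v$. The Laplace transforms $X$ and $Y$ of their coefficients satisfy
$$(s+\ell)X=-\ell(0)/s+\varepsilon e^{-st_0}Y,\qquad sX+(s+\ell)Y=0 .$$
Hence $DY=\ell(0)\ne0$. If $D$ has a zero with $\Re s>0$, then $z$ is unbounded, and so is the real or the imaginary part of the solution. It suffices to produce such a zero.

\emph{Case $\varepsilon\ge n/100$.} Take $M=n-1$ and all delays equal to $\tau=\kappa/n$, so that $\ell(s)=ne^{-s\tau}$. Let $\lambda$ solve $\lambda=n+\sqrt{\varepsilon\lambda}$. Then $\lambda\ge1.1\,n$, and $D$ vanishes at the roots of $s+\lambda e^{-s\tau}=0$. It is classical that this equation has a root with $\Re s>0$ when $\lambda\tau>\pi/2$ \cite{HV}. Here $\lambda\tau\ge1.1\,\kappa>\pi/2$.

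\emph{Case $\varepsilon<n/100$.} If the statement fails, it fails along a sequence with $n\to\infty$ and $\varepsilon/n\to\rho\in[0,1/100]$. With the constants \eqref{values} define
$$T(\varphi)=\frac{u_*-(\gamma_*-\varphi)_+}{\omega_*}\in(0,\kappa],\qquad
F(\xi)=\frac1\pi\int_0^{\gamma_*+\pi/2}(e^{2\ii\varphi}-1)e^{-\xi T(\varphi)}\,d\varphi .$$
Using $e^{2\ii\varphi}-1=2\ii e^{\ii\varphi}\sin\varphi$ and splitting the integral at $\gamma_*$, we find
$$F(\ii\omega_*)=\frac{\ii e^{-\ii u_*}}\pi\Big(2(1-\cos\gamma_*)e^{\ii\gamma_*}+e^{2\ii\gamma_*}+\frac{\ii\pi}2\Big)
=\frac{\ii e^{-\ii u_*}\Lambda(\gamma_*)}\pi=\ii\omega_* .$$
Take $M=\lfloor n(\gamma_*+\pi/2)/\pi\rfloor$, $t_0=0$ and $t_k=(T(\varphi_k)+d)/(pn)$, with real $d$ and $p>0$ to be chosen. As $n\to\infty$, the function $n^{-2}D(np\xi)$ converges locally uniformly in $\xi$ to
$$(p\xi-e^{-d\xi}F(\xi))^2+\rho p\xi .$$
This limit vanishes whenever
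\begin{equation}\label{lim}
p\xi-\ii\sqrt{\rho p\xi}-e^{-d\xi}F(\xi)=0,
\end{equation}
where the square root is the principal one.

By continuity there is $\vartheta\in[0,0.1]$ with $\rho=2\omega_*\sin^2\vartheta/(\cos\vartheta+\sin\vartheta)$, since this expression exceeds $1/100$ at $\vartheta=0.1$. Substitution shows that \eqref{lim} holds for
$$\xi=\ii\omega_*,\qquad p=\cos\vartheta+\sin\vartheta,\qquad d=\vartheta/\omega_* .$$
Since $p\ge1+0.9\,\vartheta\ge1+\vartheta/u_*$, these values give
$$0<\frac{T(\varphi)+d}p\le\kappa\,\frac{1+\vartheta/u_*}p\le\kappa .$$
At this point the derivatives of the left side of \eqref{lim} with respect to $p$ and $d$ are $\ii\omega_*(p+e^{-\ii\vartheta})/(2p)$ and $-\omega_*^2e^{-\ii\vartheta}$. They are linearly independent over $\rea$, because $p\cos\vartheta+1\ne0$.

By the implicit function theorem, \eqref{lim} therefore holds at $\xi=\eta+\ii\omega_*$ for a small $\eta>0$ and nearby real values of $p$ and $d$. For these values $(T+d)/p$ still lies in $(0,\kappa')$. The limit function is not identically zero, as it grows like $p^2\xi^2$ when $\xi\to+\infty$. By Hurwitz's theorem, $D$ has a zero with $\Re s>0$ for all large $n$ in the sequence. This is a contradiction.
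\end{pf}

\section{Numerical examples}\label{sec:ex}

The table evaluates the bounds on two networks. The first is the example of \cite{ZSF}, which has $6$ nodes, $14$ links and $\bar\delta=3$, so that $|\Re\lambda_3|\le14/5$ by the trace. The last column holds for all link-dependent constant delays, whereas \eqref{old} concerns a common delay.

\begin{center}
\begin{tabular}{lccc}
\hline
Network & bound \eqref{old} & $1/(2\bar\delta)$ & $\hat\tau$\\
\hline
Example of \cite{ZSF} & $<0.126$ & $0.167$ & $0.248$\\
Complete graph, $n=100$ & $0.0040$ & $0.0051$ & $0.0149$\\
\hline
\end{tabular}
\end{center}

Although Theorem~\ref{th:sharp} is asymptotic, the bound $\kappa/n$ is already accurate for $n=6$. The circulant graph with $M=4$ has the Laplacian eigenvalue $\lambda=(11+\ii\sqrt3)/2$. For small $\varepsilon$ it is destabilized by any common delay larger than $(\pi/2-\arg\lambda)/|\lambda|\approx0.254$, which is within $3\%$ of $\kappa/6$.

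For large $n$ and small $\varepsilon$, the critical network in the proof of Theorem~\ref{th:sharp} has a simple description. Each agent receives from about the next $0.79\,n$ agents on a ring. The delay grows linearly from $0.39\,\kappa/n$ to $\kappa/n$ over the first $0.29\,n$ of these links, and equals $\kappa/n$ on the others.

\section{Conclusions}\label{sec:concl}

The protocol of \cite{ZSF}, with a small tuning parameter, reaches the average on every strongly connected graph for all link-dependent constant delays bounded by $\tau<\kappa/n$, and the constant $\kappa=1.4909\ldots$ is the best possible. Compared with the undirected value $\pi/(2n)$, arbitrary directions and asymmetric delays together cost about $5\%$ of the worst-case margin.

The threshold $\tilde\varepsilon$ was obtained by compactness and is not explicit. The exact margin for each pair $(n,\bar\delta)$ and the case of time-varying delays are not treated here.

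\begin{thebibliography}{99}

\bibitem{AC} R.~Agaev and P.~Chebotarev. On the spectra of nonsymmetric Laplacian matrices. \emph{Linear Algebra Appl.}, 399:157--168, 2005.

\bibitem{BF} P.-A. Bliman and G.~Ferrari-Trecate. Average consensus problems in networks of agents with delayed communications. \emph{Automatica}, 44(8), 2008.

\bibitem{CI} K.~Cai and H.~Ishii. Average consensus on general strongly connected digraphs. \emph{Automatica}, 48(11), 2012.

\bibitem{Ch} P.~Chebotarev. Digraph Laplacian spectra: The 2005 polygon conjecture fails for all orders above four. arXiv:2610.14100, 2026.

\bibitem{DD} N.~Dmitriev and E.~Dynkin. On characteristic roots of stochastic matrices. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 10:167--184, 1946.

\bibitem{EG} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{FGS} M.~Franceschelli, A.~Giua and C.~Seatzu. Distributed averaging in sensor networks based on broadcast gossip algorithms. \emph{IEEE Sensors J.}, 11(3), 2011.

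\bibitem{HC} C.~N. Hadjicostis and T.~Charalambous. Average consensus in the presence of delays and dynamically changing directed graph topologies. arXiv:1210.4778, 2012.

\bibitem{HV} J.~K. Hale and S.~M. Verduyn Lunel. \emph{Introduction to Functional Differential Equations}. Springer, 1993.

\bibitem{MC} E.~Makridis and T.~Charalambous. A linear push-pull average consensus algorithm for delay-prone networks. arXiv:2504.10960, 2025.

\bibitem{MK} H.~Moradian and S.~S. Kia. On robustness analysis of a dynamic average consensus algorithm to communication delay. arXiv:1805.07456, 2018.

\bibitem{OM} R.~Olfati-Saber and R.~M. Murray. Consensus problems in networks of agents with switching topology and time-delays. \emph{IEEE Trans. Automat. Control}, 49(9), 2004.

\bibitem{San} L.~A. Santal\'o. \emph{Integral Geometry and Geometric Probability}. Addison-Wesley, 1976.

\bibitem{Sch} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd edition. Cambridge University Press, 2014.

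\bibitem{TL} Y.-P. Tian and C.-L. Liu. Consensus of multi-agent systems with diverse input and communication delays. \emph{IEEE Trans. Automat. Control}, 53(9), 2008.

\bibitem{ZSF} M.~Zareh, C.~Seatzu and M.~Franceschelli. Consensus on the average in arbitrary directed network topologies with time-delays. arXiv:1502.04364, 2015.

\end{thebibliography}

\end{document}
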